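\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{\textbf{Global convergence and oscillation of under-relaxed string-averaging CQ-methods with non-convex percentage violation constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brooke, Censor and Gibali left open whether their convergence theory for string-averaging CQ-methods extends to the non-convex sets given by percentage violation constraints. We study this question for fixed strings and any number of sets that are finite unions of polyhedra. If all steps are under-relaxed by a constant below an explicit threshold, then the sequential method converges linearly from every starting point, with no assumption of consistency or regularity. The threshold does not depend on the prescribed doses. It is inversely proportional to the number of combinations of polyhedra, and this order is optimal for the class. The limit need not be feasible, and we give a sufficient condition for feasibility. Among partitions of the constraints into strings, only the sequential and the simultaneous ones always converge under small relaxation. Every other partition oscillates, for all small relaxation parameters, on a consistent planning problem with three beamlets. A hysteresis rule, combined with a smaller threshold, restores convergence for all fixed strings.
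\end{abstract}

\section{Introduction}

\subsection{Motivation}

\textbf{Percentage violation constraints (PVCs).} In radiation therapy treatment planning (RTTP), a matrix $A_i$ maps beamlet intensities $x$ to the doses in the voxels of the $i$-th structure. A PVC permits a given fraction of these voxels to violate their bound. Each choice of the exempt voxels defines a convex polyhedron, and the set of admissible doses is the union of these polyhedra.

\textbf{The open question.} The method of Brooke et al.\ (2021) takes projection and Landweber steps along strings of constraints and averages the end-points. Its convergence theorem requires convexity, and the authors pose the non-convex case as an open question. Their numerical example uses a single string, that is, the sequential method.

\textbf{The difficulty.} Without convexity the distance to a solution need not decrease. Even if the problem is consistent, the polyhedra selected by the method may be inconsistent. The individual steps then stay large, and no proximity function is minimized along a string. The iterates may therefore keep passing from one selection of polyhedra to another. Small steps are known to confine related methods to a neighborhood of stationary points, but that does not prevent such circulation.

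\subsection{Contribution}

We work with the following problem, which contains the RTTP model (see Section~\ref{sec:rttp}).

\begin{problem}\label{prob}
\textbf{Split feasibility with finite unions of polyhedra.} For $1\le i\le p$, let $A_i\in\mathbb R^{m_i\times n}$, and let $Q_i\subseteq\mathbb R^{m_i}$ be the union of $N_i$ nonempty closed convex polyhedra, called its pieces. Find $x\in\mathbb R^n$ such that $A_ix\in Q_i$ for all $i$.
\end{problem}

Put $N:=N_1\cdots N_p$, and let $\lambda$ be a constant factor by which all steps are relaxed.

Our main result, Theorem~\ref{thm:main}, shows that the sequential method converges linearly whenever
\[
0<\lambda\le\frac{10^{-4}}{p^2NH^2},
\]
where $H$ is a Hoffman constant. This holds for all starting points, all right-hand sides and all choices among nearest points. The order $1/N$ is optimal for Problem~\ref{prob}, and polyhedra cannot be replaced by semi-algebraic sets (Theorem~\ref{thm:sharp}).

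The convex theory treats all string structures alike, but the non-convex theory cannot. Among partitions into strings, convergence for small $\lambda$ holds on every instance exactly for the sequential and the simultaneous methods (Theorem~\ref{thm:class}). For the other structures, Theorem~\ref{thm:main} gives convergence if changes of piece are subject to a hysteresis rule and $\lambda$ is smaller still.

The conclusion of Brooke et al.\ (2021), convergence to a solution, does not carry over as it stands. With unrelaxed steps the iterates can fail to converge on a consistent planning problem (Theorem~\ref{thm:ring}). In Theorem~\ref{thm:main} the limit is a solution if the parameters are small enough and no spurious stationary point lies at or below the starting level (Corollary~\ref{cor:sol}). For large structures $N$ is huge and our threshold is very small. Corollary~\ref{cor:tune} gives a convergent version that begins with $\lambda=1$ and needs neither $N$ nor $H$.

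\subsection{Structure of the paper}

Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:prelim} contains an error bound and a combinatorial inequality, which is our main tool. The method is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:sharp} treats sharpness, and Section~\ref{sec:rttp} treats RTTP and the classification of strings.

\section{A brief review of related convergence results}\label{sec:review}

The CQ-algorithm is due to Byrne (2002), and string averaging to Censor et al.\ (2001). Penfold et al.\ (2017) used CQ steps for PVCs.

For inconsistent convex problems, convergence of sequential projections to a cycle goes back to Gubin et al.\ (1967). Censor et al.\ (1983) related strongly under-relaxed cycles for linear equations to least squares solutions. See Cominetti et al.\ (2019) for the limits of this relation, and Reem and Censor (2026) for boundedness results in a convex setting. Baillon et al.\ (2012) showed that cycles for three or more sets have no variational characterization.

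For non-convex sets, global convergence is known for descent methods. These include the simultaneous methods of Attouch et al.\ (2013) and the dose-volume algorithm of Maass et al.\ (2022). Hesse et al.\ (2014) treat two sets, one of them a sparsity set, under assumptions of restricted isometry type.

For longer strings, the closest work is that of Tam (2018) and Dao and Tam (2019) on finite unions of well-behaved operators. Their convergence theorems are local. The global corollary of Dao and Tam requires a strong fixed point at which all pieces are active. Luke et al.\ (2018) give local results for inconsistent cyclic projections under regularity assumptions.

The sequential method is also an incremental gradient method. For non-convex objectives, Li et al.\ (2023) prove convergence of the iterates with smooth components and diminishing steps. With small constant steps, Josz and Lai (2024) show, under coercivity and regularity assumptions, that the iterates eventually stay near the critical set. We know of no earlier result that gives convergence from every starting point, with a constant step, for arbitrarily many finite unions of polyhedra in arbitrary position.

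\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean, or the induced operator norms. For a nonempty closed convex set $S$, the map $Id-P_S$ is firmly nonexpansive and is the gradient of the convex function $\frac12\dist^2(\cdot,S)$. If $q,q'$ are nearest points to $y,y'$ in an arbitrary closed set, then adding the inequalities $\|y-q\|^2\le\|y-q'\|^2$ and $\|y'-q'\|^2\le\|y'-q\|^2$ gives
\begin{equation}\label{eq:mono}
\langle q-q',y-y'\rangle\ge0.
\end{equation}

We use the bound of Hoffman (1952) in the following form. Given matrices $A$ and $C$, there is $H\ge1$ such that, for every nonempty $S=\{y\mid Cy\le c\}$ and every $y\in S+\range A$,
\begin{equation}\label{eq:hoff}
y+A\xi\in S\quad\text{for some $\xi$ with }\|\xi\|\le H\dist(y,S).
\end{equation}
The constant does not depend on $c$. The next lemma is an error bound of a familiar kind (cf.\ Luo and Tseng, 1993).

\begin{lemma}\label{lem:eb}
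Let $A$, $S$, $H$ satisfy \eqref{eq:hoff}. Put $Z:=S+\range A$, $R:=Id-P_S$ and $\rho:=Id-P_Z$. Then $\rho$ is invariant under translations by $\range A$, and $A^T\rho=0$. For all $y$,
\begin{equation}\label{eq:eb}
\|R(y)-\rho(y)\|\le H\|A^TR(y)\|,\qquad 0\le\tfrac12\|R(y)\|^2-\tfrac12\|\rho(y)\|^2\le H^2\|A^TR(y)\|^2.
\end{equation}
Every $x$ lies within $H\|R(Ax)-\rho(Ax)\|$ of a minimizer of $\dist(A\,\cdot,S)$, and the minimum equals $\|\rho(Ax)\|$.
\end{lemma}

\begin{proof}
The set $Z$ is a polyhedron invariant under translations by $\range A$, which gives the first two assertions. Write $R=R(y)$ and $\rho=\rho(y)$. Since $y-\rho\in Z$ and $y-R\in S$, there is $\xi$ with $y-\rho+A\xi\in S$ and $\|\xi\|\le H\|R-\rho\|$. As $\dist(y+A\xi,S)\ge\dist(y,Z)=\|\rho\|$, we get $R(y+A\xi)=\rho$. Firm nonexpansiveness yields
\[
\|R-\rho\|^2\le-\langle R-\rho,A\xi\rangle\le H\|A^TR\|\,\|R-\rho\|,
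\]
and convexity yields $\frac12\|\rho\|^2\ge\frac12\|R\|^2+\langle A^TR,\xi\rangle$. These prove \eqref{eq:eb}. For $y=Ax$, the point $x+\xi$ is the required minimizer.
\end{proof}

The order of the steps in a string will contribute a discrete area integral to the change of the residual. For a general path, the area can exceed the sum of the squared step lengths by a factor proportional to the number of steps. The next lemma replaces that number by the number of \emph{labels}, at a price that depends on how far apart equally labeled points are. Its proof applies the standard device of loop erasure along a binary tree.

Let $g^k,\dots,g^l$ be vectors with labels $\sigma_k,\dots,\sigma_l$ that take at most $N$ values. For an interval $I$ of indices put
\[
\osc(I):=\max\{\|g^i-g^j\|\mid i,j\in I,\ \sigma_i=\sigma_j\}.
\]
Split $\{k,\dots,l\}$ into two adjacent intervals, and continue splitting the parts until only singletons remain. We call the family $\mathcal T$ of intervals that get split a \emph{splitting}.

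\begin{lemma}\label{lem:area}
For every linear operator $T$ and every splitting $\mathcal T$,
\[
\Big|\sum_{j=k}^{l-1}\langle g^j-g^k,T(g^{j+1}-g^j)\rangle\Big|\le\|T\|\Big((2N+\tfrac12)\sum_{j=k}^{l-1}\|g^{j+1}-g^j\|^2+4N\sum_{I\in\mathcal T}\osc(I)^2\Big).
\]
\end{lemma}

\begin{proof}
Assume $g^k=0$. Give a directed edge from $u$ to $v$ the \emph{value} $\langle\frac12(u+v),T(v-u)\rangle$ and the \emph{cost} $\|v-u\|^2$. Opposite edges have opposite values. The sum on the left differs from the total value of the \emph{steps} $g^j\to g^{j+1}$ by at most $\frac12\|T\|$ times their total cost.

The value of a closed polygon is translation invariant. Its modulus is therefore at most $\frac12\|T\|$ times the squared perimeter. For a path starting at $0$, the modulus is at most $\|T\|$ times the squared length. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:poly}
|\text{value}|\le2N\|T\|\cdot\text{cost}
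\end{equation}
for closed polygons with at most $4N$ edges, and for paths from $0$ with at most $2N$ edges.

A \emph{reduced path} for an interval $I$ is a list of \emph{links} $(i_1,j_1),\dots,(i_q,j_q)$ in $I$ with $i_1=\min I$, $j_q=\max I$ and $i_{\nu+1}=j_\nu+1$. We require that the two ends of a link have the same label, and that different links have different labels. The path $g^{i_1}\to g^{j_1}\to g^{i_2}\to\dots\to g^{j_q}$ then has at most $2N-1$ edges.

We construct reduced paths by undoing the splits. A singleton $\{j\}$ has the single link $(j,j)$. Given reduced paths for the two parts of $I\in\mathcal T$, join them by the step between the parts. If they have no common label, the result is reduced.

Otherwise, let $(i,j)$ be the first link of the left path whose label occurs in the right path, say in the link $(i',j')$. Replace everything from $i$ to $j'$ by the new link $(i,j')$. The result is reduced, by the choice of $(i,j)$. Close the removed portion with the edge $g^{j'}\to g^i$ and set it aside. It is a polygon with at most $4N$ edges. We have introduced two opposite edges, each of cost at most $\osc(I)^2$.

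At the end, each step and each introduced edge belongs to exactly one polygon or to the final path. The total value is that of the steps. The total cost exceeds that of the steps by at most $2\sum_{I\in\mathcal T}\osc(I)^2$. Summing \eqref{eq:poly} proves the lemma.
\end{proof}

\section{The under-relaxed string-averaging CQ-method}\label{sec:method}

Let $\Theta$ be a partition of $\{1,\dots,p\}$ into ordered strings $t$, with lengths $\ell(t)$ and positive weights $w(t)$ that sum to one. A constraint that is to be used several times is listed several times in Problem~\ref{prob}. We call $\Theta$ \emph{sequential} if it has one string, and \emph{simultaneous} if all strings have length one. Fix $\gamma_i>0$ with $\gamma_i\|A_i\|^2\le1$, a relaxation parameter $\lambda\in(0,1]$, and a hysteresis parameter $\theta\in[0,1)$.

\begin{algo}\label{alg}
\textbf{The under-relaxed string-averaging CQ-method.}

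\textbf{Initialization:} Take any $x^0\in\mathbb R^n$.

\textbf{Iterative step:} For each $t\in\Theta$, set $z:=x^k$ and do the following for the indices $i$ of $t$, in order.

(1) Choose any nearest point $q$ to $A_iz$ in $Q_i$, and any piece containing it.

(2) If $k\ge1$, let $\tilde q$ be the projection of $A_iz$ onto the piece used for $i$ in iteration $k-1$. If
\[
\|A_iz-\tilde q\|^2-\|A_iz-q\|^2<\theta\|\tilde q-q\|^2,
\]
use that piece again and replace $q$ by $\tilde q$.

(3) Replace $z$ by $z-\lambda\gamma_iA_i^T(A_iz-q)$.

Let $x^{k+1}$ be the average of the end-points of the strings with the weights $w(t)$.
\end{algo}

For $\theta=0$, step (2) never has an effect, and we obtain the method of Brooke et al.\ (2021) with fixed strings and under-relaxed operators. For $A_i=Id$, step (3) is a relaxed projection onto $Q_i$.

Let $w_i$ be the weight of the string containing $i$. Put $\hat A_i:=\sqrt{w_i\gamma_i}\,A_i$, let $\hat A$ be the matrix with these blocks of rows, and let $\hat Q:=\prod_i\sqrt{w_i\gamma_i}\,Q_i$. A \emph{pattern} $\sigma$ is a choice of one piece for each $i$. Thus $\hat Q$ is the union of $N$ polyhedra $S_\sigma$. Define
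\[
d(x):=\dist(\hat Ax,\hat Q),\qquad\delta_\sigma:=\min_x\dist(\hat Ax,S_\sigma),
\]
and let $X_\sigma$ be the set of minimizers. Let $H\ge1$ satisfy \eqref{eq:hoff} for $\hat A$ and all $S_\sigma$. Put
\begin{equation}\label{eq:l0}
\tau:=\max_{t\in\Theta}\frac{\ell(t)}{w(t)},\qquad\lambda_0:=\frac{10^{-4}}{\tau^2NH^2}.
\end{equation}
We have $\tau\ge p$, with equality for the sequential method.

In iteration $k$, let $\sigma_k$ be the pattern used, and let $z_i^k$ be the point at which constraint $i$ is treated. Put $y^k:=(\hat A_iz_i^k)_i$ and $r^k:=R_{\sigma_k}(y^k)$, where $R_\sigma$ and $\rho_\sigma$ are the maps of Lemma~\ref{lem:eb} for $\hat A$ and $S_\sigma$.

To a block vector $r=(r_i)_i$ associate $g=(\hat A_i^Tr_i)_i$, and let $g^k$ be associated with $r^k$. Define
\[
(Tg)_i:=\frac1{w_i}\sum_{j\prec i}g_j,\qquad(Lr)_i:=\hat A_i(Tg)_i,
\]
where $j\prec i$ means that $j$ precedes $i$ on the same string. Step (3) moves $z$ by $-\lambda g_i^k/w_i$. Hence
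\begin{equation}\label{eq:form}
y^k=\hat Ax^k-\lambda Lr^k,\qquad x^{k+1}=x^k-\lambda\hat A^Tr^k.
\end{equation}
Moreover $\|\hat A\|^2\le\tau$, $\|T\|\le\tau$, $\|Lr\|\le\tau\|g\|\le\tau\|r\|$ and $\langle r,Lr'\rangle=\langle g,Tg'\rangle$.

\section{Convergence}\label{sec:conv}

In the next three lemmas $\lambda\le\lambda_0$. Write $\varepsilon:=\lambda/\lambda_0$ and $K:=\tau NH^2$, so that
\begin{equation}\label{eq:small}
\lambda\tau\le\lambda\tau K=10^{-4}\varepsilon\le10^{-4}.
\end{equation}
Put $a_k:=\|\hat A^Tr^k\|=\|x^{k+1}-x^k\|/\lambda$ and $s_k:=\|g^{k+1}-g^k\|$, and let
\[
\Delta(k,l):=\tfrac12\|r^k\|^2-\tfrac12\|r^l\|^2-\lambda\langle r^k,L(r^l-r^k)\rangle.
\]
We first compare two iterations that use the same pattern.

\begin{lemma}\label{lem:same}
If $\sigma_k=\sigma_l$, then

(i) $\|g^k-g^l\|\le\|r^k-r^l\|\le\min\{2\sqrt\tau\,\|x^k-x^l\|,\ 2H(a_k+a_l)\}$;

(ii) $\Delta(k,l)\le H^2a_k^2+2\lambda\tau H^2a_k(a_k+a_l)$.
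\end{lemma}

\begin{proof}
We omit the index of the common pattern.

(i) Since $R$ is nonexpansive, \eqref{eq:form} gives $\|r^k-r^l\|\le\sqrt\tau\|x^k-x^l\|+\lambda\tau\|r^k-r^l\|$. Since $\rho(y^j)=\rho(-\lambda Lr^j)$, \eqref{eq:eb} gives $\|r^k-r^l\|\le H(a_k+a_l)+\lambda\tau\|r^k-r^l\|$. Now use $\lambda\tau\le\frac12$.

(ii) By \eqref{eq:eb}, the convexity of $\frac12\|\rho(\cdot)\|^2$ and $\hat A^T\rho=0$,
\[
\tfrac12\|r^k\|^2-\tfrac12\|r^l\|^2\le H^2a_k^2+\langle\rho(y^k),y^k-y^l\rangle=H^2a_k^2+\lambda\langle\rho(y^k),L(r^l-r^k)\rangle.
\]
Thus $\Delta(k,l)\le H^2a_k^2+\lambda\tau\|\rho(y^k)-r^k\|\,\|r^l-r^k\|$. Apply \eqref{eq:eb} and (i).
\end{proof}

The next lemma is special to a single string. It shows that a jump of $g^k$ must be paid for by a longer next iteration. The computation resembles the algebraic stability argument for Runge--Kutta methods (Burrage and Butcher, 1979), read backwards in time.

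\begin{lemma}\label{lem:seq}
If $\Theta$ is sequential and $\theta=0$, then $a_{k+1}^2\ge(1-2\lambda p)(a_k^2+s_k^2)$.
\end{lemma}

\begin{proof}
Let the string be $(1,\dots,p)$, and put $z_{p+1}^k:=x^{k+1}$. Let $v_i:=(z_i^k-z_i^{k+1})/\lambda$ and $u_i:=g_i^{k+1}-g_i^k$. Then $\|v_1\|=a_k$, $\|v_{p+1}\|=a_{k+1}$ and $v_{i+1}=v_i+u_i$. By \eqref{eq:mono},
\[
\langle r_i^{k+1}-r_i^k,y_i^{k+1}-y_i^k\rangle\le\|y_i^{k+1}-y_i^k\|^2.
\]
Since $y_i^{k+1}-y_i^k=-\lambda\hat A_iv_i$ and $\|\hat A_i\|\le1$, this gives $\langle u_i,v_i\rangle\ge-\lambda\|v_i\|^2$. Hence $\|v_{i+1}\|^2\ge(1-2\lambda)\|v_i\|^2+\|u_i\|^2$. Iterate, and use $(1-2\lambda)^p\ge1-2\lambda p$.
\end{proof}

We now prove a substitute for a descent inequality. Its error term does not grow with the number of iterations.

\begin{lemma}\label{lem:energy}
Suppose that $\Theta$ is sequential and $\theta=0$, or that $\lambda\le\theta\lambda_0^2$. Then, for all $k<l$,
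\begin{equation}\label{eq:energy}
\frac\lambda2\sum_{j=k}^{l-1}a_j^2\le\Delta(k,l)+\frac{\varepsilon}{25\tau}\,a_l^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde r^j:=R_{\sigma_j}(y^{j+1})$ be the residual with respect to the previous pattern. With all sums over $k\le j<l$, put
\[
\mathcal A:=\sum a_j^2,\quad\mathcal S:=\sum s_j^2,\quad\mathcal V:=\sum|a_{j+1}^2-a_j^2|,\quad\mathcal J:=\sum\|\tilde r^j-r^{j+1}\|^2.
\]

\emph{Step 1: the change of the residual.} By \eqref{eq:form},
\begin{equation}\label{eq:dy}
y^{j+1}-y^j=-\lambda\hat A\hat A^Tr^j-\lambda L(r^{j+1}-r^j),\qquad\|y^{j+1}-y^j\|\le\lambda\sqrt\tau\,a_j+\lambda\tau s_j.
\end{equation}
Step (2) of the algorithm ensures, block by block, that $\|r^{j+1}\|^2+\theta\|\tilde r^j-r^{j+1}\|^2\le\|\tilde r^j\|^2$. Also $\|\tilde r^j\|\le\|r^j+y^{j+1}-y^j\|$, because $y^j-r^j\in S_{\sigma_j}$. Therefore
\[
\tfrac12\|r^{j+1}\|^2+\tfrac\theta2\|\tilde r^j-r^{j+1}\|^2\le\tfrac12\|r^j\|^2-\lambda a_j^2-\lambda\langle g^j,T(g^{j+1}-g^j)\rangle+\lambda^2\tau a_j^2+\lambda^2\tau^2s_j^2.
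\]
Summation gives
\begin{equation}\label{eq:sum}
\lambda\mathcal A+\tfrac\theta2\mathcal J\le\Delta(k,l)-\lambda\sum\langle g^j-g^k,T(g^{j+1}-g^j)\rangle+\lambda^2\tau\mathcal A+\lambda^2\tau^2\mathcal S.
\end{equation}

\emph{Step 2: the choice of a splitting.} Label $g^j$ by $\sigma_j$. Cut $\{k,\dots,l\}$ into consecutive windows $B$ of $\lfloor1/(\lambda\tau)\rfloor$ indices, the last one possibly shorter. Let $\bar a_B:=\max_{j\in B}a_j$.

Given a union of two or more consecutive windows, isolate a window $B$ with largest $\bar a_B$ by at most two splits. Treat the remaining left and right parts in the same way. Each window accounts for at most two splits. By Lemma~\ref{lem:same}(i), the intervals concerned satisfy $\osc(I)\le4H\bar a_B$.

Then split each window $B$ repeatedly into halves whose sizes differ by at most one. The squared sizes of the halves of $I$ sum to at most $\frac59|I|^2$, so the intervals split inside $B$ satisfy $\sum|I|^2\le3|B|^2$. For these intervals Lemma~\ref{lem:same}(i) gives $\osc(I)\le2\sqrt\tau\lambda|I|\bar a_B$. They contribute at most $12\bar a_B^2$ to $\sum\osc(I)^2$. Altogether,
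\[
\sum_{I\in\mathcal T}\osc(I)^2\le44H^2\sum_B\bar a_B^2.
\]

In each window but the last, $\bar a_B^2$ is at most the mean of $a_j^2$ plus its variation in $B$, and $|B|\ge1/(2\lambda\tau)$. In the last window, $\bar a_B^2$ is at most $a_l^2$ plus the variation. Hence $\sum_B\bar a_B^2\le2\lambda\tau\mathcal A+\mathcal V+a_l^2$. Applying Lemma~\ref{lem:area} in \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:master}
\lambda\mathcal A+\tfrac\theta2\mathcal J\le\Delta(k,l)+\lambda K\big(353\lambda\tau\mathcal A+3\mathcal S+176\mathcal V+176a_l^2\big).
\end{equation}

\emph{Step 3: one string.} Here $\tau=p$, and Lemma~\ref{lem:seq} gives $a_{j+1}^2-a_j^2\ge\frac12s_j^2-2\lambda\tau a_j^2$. In particular $|a_{j+1}^2-a_j^2|\le a_{j+1}^2-a_j^2+4\lambda\tau a_j^2$. By summation,
\[
\mathcal S\le2a_l^2+4\lambda\tau\mathcal A,\qquad\mathcal V\le a_l^2+4\lambda\tau\mathcal A.
\]
The bracket in \eqref{eq:master} is thus at most $1069\lambda\tau\mathcal A+358a_l^2$. Now \eqref{eq:small} gives \eqref{eq:energy}.

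\emph{Step 4: hysteresis.} Here $\lambda\tau^2K^2\le10^{-8}\theta$. Since $|a_{j+1}-a_j|\le\sqrt\tau s_j$,
\[
|a_{j+1}^2-a_j^2|\le2\sqrt\tau a_js_j+\tau s_j^2\le\frac{a_j^2}{1000K}+1001\tau Ks_j^2.
\]
It follows that $\lambda K(3\mathcal S+176\mathcal V)\le0.176\lambda\mathcal A+0.002\,\theta\mathcal S$. Next, $s_j\le\|r^{j+1}-\tilde r^j\|+\|y^{j+1}-y^j\|$, because $R_{\sigma_j}$ is nonexpansive. With \eqref{eq:dy} this gives $\mathcal S\le8\mathcal J+8\lambda^2\tau\mathcal A$. The right side of \eqref{eq:master} is therefore at most
\[
\Delta(k,l)+\tfrac14\lambda\mathcal A+0.016\,\theta\mathcal J+176\lambda Ka_l^2,
\]
and \eqref{eq:energy} follows again.
\end{proof}

Our main theorem does not assume that Problem~\ref{prob} has a solution.

\begin{theorem}\label{thm:main}
Let $\lambda_0$ be given by \eqref{eq:l0}, and assume one of the following:

(a) $\Theta$ is sequential or simultaneous, $\theta=0$ and $\lambda\le\lambda_0$;

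(b) $\Theta$ is arbitrary, $\theta>0$ and $\lambda\le\theta\lambda_0^2$.

Then every sequence generated by Algorithm~\ref{alg} converges to a point $x^*$. Moreover:

(i) $\|x^k-x^*\|\le C(1-\lambda/(3H^2))^{k/2}$, where $C$ depends on the sequence;

(ii) $\sum_k\|x^{k+1}-x^k\|\le8H\sqrt N\,d(x^0)$, and $d(x^k)\le(1+\lambda/\lambda_0)\,d(x^0)$ for all $k$;

(iii) $\dist(x^*,X_\sigma)\le3\lambda\tau H\delta_\sigma$ for every pattern $\sigma$ that is used infinitely often. If $\delta_\sigma=0$ for such a pattern, then $x^*$ solves Problem~\ref{prob}.
\end{theorem}

\begin{proof}
In the simultaneous case $\|\hat A\|\le1$, and for $\theta=0$ the method is the sequential method for the single constraint $\hat Ax\in\hat Q$, with $\gamma_1=1$. This reformulation keeps $N$, $H$ and $d$, and replaces $\tau$ by $1$, which only strengthens the assertions. So we may assume that Lemma~\ref{lem:energy} applies.

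\emph{Summability.} The first iteration uses nearest points, so $\|r^0\|=\dist(y^0,\hat Q)\le d(x^0)+\lambda\tau\|r^0\|$. Take $k=0$ in \eqref{eq:energy}, and use $a_l^2\le\tau\|r^l\|^2$ and $2|\langle r^0,L(r^l-r^0)\rangle|\le\tau(3\|r^0\|^2+\|r^l\|^2)$. This gives
\[
\lambda\sum_{j<l}a_j^2+\Big(1-\frac\varepsilon{12}\Big)\|r^l\|^2\le(1+3\lambda\tau)\|r^0\|^2\le\Big(1+\frac\varepsilon{1000}\Big)d(x^0)^2.
\]
Since $d(x^l)\le(1+\lambda\tau)\|r^l\|$, the second part of (ii) follows. Also, the tails $W_k:=\lambda\sum_{j\ge k}a_j^2$ are finite, $W_0\le1.001\,d(x^0)^2$, and both $W_k$ and $a_k$ tend to zero.

\emph{Linear convergence.} By \eqref{eq:energy} and Lemma~\ref{lem:same}(ii),
\begin{equation}\label{eq:W}
|W_k-W_l|\le3H^2(a_k^2+a_l^2)\quad\text{whenever }\sigma_k=\sigma_l.
\end{equation}
If $\sigma_k$ is used infinitely often, letting $l\to\infty$ gives $W_k\le3H^2a_k^2$. This applies to all large $k$. For these $k$,
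\[
W_{k+1}=W_k-\lambda a_k^2\le(1-\lambda/(3H^2))W_k.
\]
As $\|x^{k+1}-x^k\|^2\le\lambda W_k$, the sequence converges and (i) holds.

\emph{Length.} We use an argument of \L ojasiewicz type (cf.\ Attouch et al., 2013). For a pattern used infinitely often put $e_\sigma:=0$. For any other pattern that is used, put $e_\sigma:=W_l$, where $l$ minimizes $a_l$ subject to $\sigma_l=\sigma$. Let $\mathcal E$ be the set of these at most $N$ numbers.

By \eqref{eq:W}, $|W_k-e_{\sigma_k}|\le6H^2a_k^2$ for all $k$. So $\dist(\omega,\mathcal E)\le7H^2a_k^2$ for $\omega\in[W_{k+1},W_k]$, an interval of length $\lambda a_k^2$. The set where $\dist(\cdot,\mathcal E)\le u^{-2}$ has measure at most $2Nu^{-2}$. Therefore
\[
\sum_k\lambda a_k\le\sqrt7H\int_0^{W_0}\frac{d\omega}{\sqrt{\dist(\omega,\mathcal E)}}\le\sqrt7H\int_0^\infty\min\{W_0,2Nu^{-2}\}\,du=2H\sqrt{14NW_0}.
\]
This completes (ii).

\emph{The limit.} Along the iterations that use $\sigma$, Lemma~\ref{lem:same}(i) shows that $r^k$ converges to some $r^*$. Put $y^*:=\hat Ax^*-\lambda Lr^*$. Then $r^*=R_\sigma(y^*)$ and $\hat A^Tr^*=0$, so $r^*=\rho_\sigma(y^*)$ by \eqref{eq:eb}. Hence both $R_\sigma(\hat Ax^*)$ and $\rho_\sigma(\hat Ax^*)$ lie within $\lambda\tau\|r^*\|$ of $r^*$. Lemma~\ref{lem:eb} gives $(1-\lambda\tau)\|r^*\|\le\delta_\sigma$ and $\dist(x^*,X_\sigma)\le2\lambda\tau H\|r^*\|$, which proves (iii).
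\end{proof}

Call $x$ \emph{stationary} if $x\in X_\sigma$ and $d(x)=\delta_\sigma$ for some $\sigma$. Call it \emph{spurious} if, in addition, $d(x)>0$. The spurious points are exactly the non-solutions at which the simultaneous iteration for $\hat Ax\in\hat Q$ can stand still.

\begin{corollary}\label{cor:sol}
Suppose that no spurious stationary point $x$ has $d(x)\le d(x^0)$. Then there is $\eta>0$ with the following property. If (a) or (b) holds and $\lambda,\theta\le\eta$, then every sequence starting at $x^0$ converges linearly to a solution of Problem~\ref{prob}.
\end{corollary}

\begin{proof}
Otherwise there are admissible parameters $(\lambda,\theta)\to(0,0)$ and sequences from $x^0$ whose limits $x^*$ are not solutions. We may assume that one pattern $\sigma$ is used infinitely often in all of them and, by (ii), that $x^*\to\bar x$. By (ii) and (iii), $\delta_\sigma>0$, $\bar x\in X_\sigma$ and $d(\bar x)\le d(x^0)$.

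If step (2) keeps the old piece, the triangle inequality gives $(1-\theta)\|A_iz-\tilde q\|\le(1+\theta)\|A_iz-q\|$. Thus, when $\sigma_k=\sigma$,
\[
\frac{1-\theta}{1+\theta}\|r^k\|\le\dist(y^k,\hat Q)\le d(x^k)+\lambda\tau\|r^k\|,\qquad\delta_\sigma\le(1+\lambda\tau)\|r^k\|.
\]
Let $k\to\infty$ and then $(\lambda,\theta)\to(0,0)$. We obtain $\delta_\sigma\le d(\bar x)$, and the reverse inequality holds because $\bar x\in X_\sigma$. So $\bar x$ is spurious, a contradiction.
\end{proof}

\begin{corollary}\label{cor:tune}
Let $\Theta$ and $\theta$ be as in (a) or (b), and let $\lambda_*$ be the corresponding bound on $\lambda$. For $j=0,1,\dots$, start Algorithm~\ref{alg} afresh with $\lambda=2^{-j}$ from the current point $x^{(j)}$. Pass to stage $j+1$ when the length of the path in stage $j$ exceeds $2^jd(x^{(j)})$. Then $\lambda$ is halved at most $\lceil\log_2(1/\lambda_*)\rceil$ times, and the iterates converge.
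\end{corollary}

\begin{proof}
If $2^{-j}\le\lambda_*$, then $2^j\ge8H\sqrt N$, so stage $j$ never ends, by Theorem~\ref{thm:main}(ii). In the last stage, whichever it is, the path has finite length.
\end{proof}

\begin{remark}
(i) For the sequential method with $\theta=0$ and $\lambda\le\lambda_0$, Lemma~\ref{lem:seq} gives $s_k^2\le2a_{k+1}^2$. Hence the intermediate points $z_i^k$ converge too. A periodic dynamic choice of single strings is one long string, so for small $\lambda$ its iterates converge to a cycle.

(ii) With varying strings, convergence to one point cannot be expected. Take $Q_1=\{0,10\}$, $Q_2=\{1,10\}$, $A_i=\gamma_i=1$ and $x^0\in[0,1]$, and alternate the strings $(1,2)$ and $(2,1)$. A limit would be fixed by both strings. Their fixed points in $[0,1]$ are $1/(2-\lambda)$ and $(1-\lambda)/(2-\lambda)$, which differ.
\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

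The examples in this section and the next have $\theta=0$. For plane vectors write $u\times v:=u_1v_2-u_2v_1$. Let $f_1,f_2,f_3$ be the unit vectors at angles $0,\pi/3,2\pi/3$, and let
\[
M_\mu:=(Id-\mu f_3f_3^T)(Id-\mu f_2f_2^T)(Id-\mu f_1f_1^T),\qquad0<\mu\le\tfrac12.
\]
This matrix is invertible. Also $\|M_\mu\|<1$, since the $f_j$ span the plane. The next lemma uses the fact that it turns every nonzero vector slightly.

\begin{lemma}\label{lem:rot}
Let $0\le\nu\le\mu$, $\kappa>0$ and $m\ge170/\mu$. There is no pair $u,v$ with
\[
\|v\|=1,\qquad|v\times M_\mu u|\le\frac\pi m\|M_\mu u\|,\qquad u=(1-\nu)M_\mu u+\kappa v.
\]
\end{lemma}

\begin{proof}
Let $O$ be the rotation by $\pi/3$, and let $F:=O^{-1}\operatorname{diag}(1-\mu,1)$. Then $M_\mu=O^3F^3=-F^3$. The matrix $F$ has trace $1-\mu/2$ and determinant $1-\mu$. By the Cayley--Hamilton theorem, $M_\mu+\frac14\mu^2F$ is a multiple of $Id$. Hence
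\[
u\times M_\mu u=\frac{\mu^2}4\Big(\frac{\sqrt3}2\big((1-\mu)u_1^2+u_2^2\big)-\frac\mu2u_1u_2\Big)\ge\frac{\mu^2}{13}\|u\|^2.
\]
A pair as in the statement has $u\ne0$ and $\kappa=\|u-(1-\nu)M_\mu u\|\le4\mu\|u\|$. So $u\times M_\mu u=\kappa\,v\times M_\mu u\le4\pi\mu\|u\|^2/m$. This forces $m\le52\pi/\mu<170/\mu$.
\end{proof}

\begin{theorem}\label{thm:sharp}
(i) For every integer $m\ge340$ there is a consistent instance of Problem~\ref{prob} in the plane with $p=4$, $A_i=Id$, $\gamma_i=1$, $H=1$ and $N=8(m+1)$ that has the following property. If $170/m\le\lambda\le\frac12$, no sequence of the sequential method that starts in the unit disc converges.

(ii) There are four intersecting closed semi-algebraic sets in the plane for which the same failure occurs for every $\lambda\in(0,\frac12]$.
\end{theorem}

\begin{proof}
(i) Take the three lines $f_j^\perp$ and the set of $m$-th roots of unity, and add the point $(4,0)$ to each of the four sets. Every piece of the fourth set is a singleton, so $H=1$ satisfies \eqref{eq:hoff}.

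The steps keep the unit disc invariant, and the added point is never nearest there. Thus $x^{k+1}=(1-\lambda)M_\lambda x^k+\lambda v^k$, where $v^k$ is a root of unity nearest to $M_\lambda x^k$. If $x^k$ converged, so would $v^k$. Their limits would contradict Lemma~\ref{lem:rot}.

(ii) Replace the roots of unity by the unit circle. Then $v^k\times M_\lambda x^k=0$, so Lemma~\ref{lem:rot} applies with arbitrarily large $m$.
\end{proof}

For these $N$, the best threshold valid for all sequential instances with $p=4$ and $H=1$ therefore lies between $10^{-4}/(16N)$ and $1400/N$.

\section{Application to radiation therapy treatment planning}\label{sec:rttp}

\subsection{PVCs as finite unions of polyhedra}

For a structure with $m_i$ voxels, an upper PVC with bound $b$ and fraction $\alpha_i$ is the set
\[
Q_i=\{y\in\mathbb R^{m_i}\mid\|(y-b)_+\|_0\le\alpha_im_i\},
\]
where $\|\cdot\|_0$ counts nonzero entries. It has $\binom{m_i}{\lfloor\alpha_im_i\rfloor}$ pieces. A nearest point keeps the $\lfloor\alpha_im_i\rfloor$ largest excesses and removes the others. A lower PVC with bound $c$ is defined symmetrically.

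The hard dose bounds $(1+\beta)b$ and $(1-\beta)c$, and the constraint $x\ge0$, define convex polyhedra in the space of intensities. So the model of Brooke et al.\ (2021) is an instance of Problem~\ref{prob}. The number $\lambda_0$ can be chosen independently of $b$, $c$ and $\beta$, because these affect only right-hand sides.

In Theorem~\ref{thm:main} the step for $x\ge0$ is relaxed like all the others. The unrelaxed clipping of negative intensities in the pseudo-code of Brooke et al.\ is not covered.

By a \emph{planning instance} we mean an instance in which the matrices have positive entries, every set is a PVC with one positive bound for all its voxels, $\gamma_i=\|A_i\|^{-2}$, and a positive solution exists.

In the constructions below, $e$ is the unit vector with equal positive entries. All rows of a structure have the same inner product with $e$. Translating $x$ by a multiple of $e$ therefore shifts all doses of the structure equally, and we shift its bound by the same amount. Fix $\beta>0$ and a bounded region. After a large enough translation the bounds are positive, and nonnegativity and the hard dose bounds hold throughout the region. We may thus work near the origin. Appending those further constraints changes neither the solution nor the sequences that we construct.

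\subsection{The need for under-relaxation}

\begin{theorem}\label{thm:ring}
For every $\lambda\in(0,1]$ there is a planning instance with four beamlets, four structures and $O(1/\lambda)$ voxels on which the sequential method with $\theta=0$ fails to converge from a nonempty open set of starting points.
\end{theorem}

\begin{proof}
Decompose $x\in\mathbb R^4$ orthogonally as $x=he+u+h'e'$, where $e'$ is a unit vector and $u$ lies in a plane. Put $\mu:=\lambda/9$, $\omega:=\lambda/20$ and $\eta:=(1-\|M_\mu\|)\omega$. Let $m$ be the least even integer with $m\ge170/\mu$.

For $j=1,2,3$, structure $j$ has the two rows $e\pm f_j/3$, the lower bound $c_j:=1-(3-j)\omega$, and $\alpha_j=0$. Structure 4 has $m$ \emph{ring} rows $e+\eta v_j$, where the $v_j$ are the $m$-th roots of unity, and $m/2$ further rows $e+e'/3$. Its upper bound is $0$, and $\alpha_4=2/3$. All entries are positive, and $e-3e'$ is a solution.

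We claim that an iteration maps the set
\[
G:=\{x\mid\tfrac12\le h\le1-3\omega,\ 0<\|u\|\le\omega,\ 1\le h'\le2\}
\]
into itself. Before step $j\le3$ we have $h\le c_j-\omega$, so both voxels are underdosed. The step maps $h$ to $(1-\lambda)h+\lambda c_j$ and $u$ to $(Id-\mu f_jf_j^T)u$, and it leaves $h'$ unchanged. After three steps, $\frac12+0.4\lambda\le h\le1$ and the plane component is $\bar u:=M_\mu u\ne0$.

Now every voxel of structure 4 is overdosed, and the further voxels have the largest excess. The projection corrects the $m/2$ ring voxels with the smallest $\langle v_j,\bar u\rangle$. These are consecutive. Summing over them,
\[
\sum v_j=-\frac v{\sin(\pi/m)},\qquad\sum v_jv_j^T=\frac m4Id,
\]
where $v$ is a unit vector within angle $\pi/m$ of $\bar u$. Put $\zeta:=\lambda\gamma_4m/2$ and $\chi:=\lambda\gamma_4/\sin(\pi/m)\le\zeta$. Since $3m/2\le\|A_4\|^2\le5m/3$, we have $0.3\lambda\le\zeta\le\lambda/3$. The fourth step leaves $h'$ unchanged and gives
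\[
h^+=(1-\zeta)h+\chi\eta\langle v,\bar u\rangle,\qquad u^+=(1-\tfrac12\zeta\eta^2)\bar u+\chi\eta h\,v.
\]
Thus
\[
\tfrac12\le(1-\lambda/3)(\tfrac12+0.4\lambda)\le h^+\le1-\zeta+\zeta\omega^2\le1-3\omega,
\]
and $0<\|u^+\|\le\|M_\mu\|\omega+\eta=\omega$. This proves the claim.

If a sequence starting in $G$ converged, we could pass to the limit in the formula for $u^+$ along a subsequence on which $v$ is constant. Since $\frac12\zeta\eta^2\le\mu$ and $h\ge\frac12$, this would contradict Lemma~\ref{lem:rot}.
\end{proof}

\subsection{Which string structures converge}

\begin{theorem}\label{thm:class}
Let $\theta=0$, and fix a partition $\Theta$ into strings and its weights. The following are equivalent.

(i) For every instance of Problem~\ref{prob} and all admissible $\gamma_i$, all sequences generated by Algorithm~\ref{alg} converge when $\lambda$ is sufficiently small.

(ii) $\Theta$ is sequential or simultaneous.

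If (ii) fails, there is one planning instance on which, for every sufficiently small $\lambda$, the method fails to converge from a nonempty open set of starting points. It has three beamlets and three structures of two voxels each. Any remaining positions in $\Theta$ carry the constraint $x\ge0$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i). Suppose that (ii) fails. Place structures 1 and 2, in this order, on one string, of weight $w$. Place structure 3 on another string, of weight $w'$.

Write $x\in\mathbb R^3$ as $x=he+u$, with $u\in e^\perp\cong\mathbb R^2$. Let $\kappa:=(2+w+w')/w>3$, and define in $e^\perp$
\[
\varphi_1:=(1,\kappa),\qquad\varphi_2:=(-\kappa,\kappa),\qquad\varphi_3:=(1,-2w\kappa/w'),\qquad f:=(1,0).
\]
Then $w\varphi_1+w\varphi_2+w'\varphi_3=-2f$. Choose $D_i>\sqrt3\|\varphi_i\|$ with $w(D_1+D_2)=w'D_3$.

Structure $i$ has the positive rows $D_ie\pm\varphi_i$, and $\alpha_i=\frac12$. Structures 1 and 2 have the upper bounds $-1/\gamma_i$, and structure 3 has the lower bound $1/\gamma_3$. Any $x=u$ with $|\langle\varphi_i,u\rangle|\ge1/\gamma_i$ for all $i$ is a solution.

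Near the origin both voxels of each structure violate their bound, and the projection corrects the smaller violation. Put $n_i:=D_ie-\varphi_i$ for $i=1,2$, and $n_3:=-D_3e-\varphi_3$. Where $\langle\varphi_i,u\rangle>0$, step $i$ is then the nonexpansive affine map
\[
x\mapsto x-\lambda(1+\gamma_i\langle n_i,x\rangle)n_i.
\]
Let $\Psi$ be the iteration formed from these three affine maps. It is nonexpansive. With $\Gamma:=\sum_{i=1}^3w_i\gamma_in_in_i^T$, we have
\[
\Psi(x)=x-2\lambda f-\lambda\Gamma x+\lambda^2\psi(x),
\]
where $\psi$ is affine and independent of $\lambda$.

Let $J(he+u):=he-u$, and consider the equation $\Psi(x)=Jx$. After its $e$-component is divided by $\lambda$, it is a linear system whose coefficients are polynomial in $\lambda$. At $\lambda=0$ it reads $2u=0$, $\langle e,\Gamma x\rangle=0$. This system is nonsingular, because $\langle e,\Gamma e\rangle>0$. So for small $\lambda$ there is a solution $x_\lambda=O(\lambda)$, and the plane component of the equation gives $u_\lambda=\lambda f+O(\lambda^2)$.

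We check that the algorithm uses these affine maps at $x_\lambda$. For $i=1,3$ we have $\langle\varphi_i,u_\lambda\rangle=\lambda+O(\lambda^2)>0$. Structure 2 is treated at a point with plane component $\lambda(f+\varphi_1)+O(\lambda^2)$, and $\langle\varphi_2,f+\varphi_1\rangle=\kappa^2-2\kappa>0$.

The inequalities are strict, so the algorithm agrees with $\Psi$ on a ball $U$ centered at $x_\lambda$. Choose $U$ disjoint from $JU$. By nonexpansiveness, an iteration maps $U$ into $JU$. The reflection $J$ exchanges the two voxels of each structure, so it commutes with the algorithm. Hence an iteration maps $JU$ into $U$. Every sequence starting in $U$ alternates between the two balls, which we may take to be at positive distance.
\end{proof}

\section{Conclusions}

For fixed strings and sufficient under-relaxation of all steps, the iterates of the string-averaging CQ-method converge on every problem with finite unions of polyhedra exactly when the method is sequential or simultaneous. PVCs with two voxels already rule out the other structures, and hysteresis restores convergence for all of them. The limit can be infeasible when spurious stationary points are present.

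The order $1/N$ of the threshold is optimal for Problem~\ref{prob}. For PVCs, Theorem~\ref{thm:ring} shows that the threshold can be as small as a constant over the number of voxels. We have not determined whether it can be exponentially small in that number, nor its best dependence on $p$ and $H$.

\section*{List of abbreviations}

PVC: percentage violation constraint. RTTP: radiation therapy treatment planning.

\section*{References}
\small

Attouch, H., Bolte, J., Svaiter, B.F., 2013. Convergence of descent methods for semi-algebraic and tame problems. \emph{Mathematical Programming} 137, 91--129.

Baillon, J.-B., Combettes, P.L., Cominetti, R., 2012. There is no variational characterization of the cycles in the method of periodic projections. \emph{Journal of Functional Analysis} 262, 400--408.

Brooke, M., Censor, Y., Gibali, A., 2021. Dynamic string-averaging CQ-methods for the split feasibility problem with percentage violation constraints arising in radiation therapy treatment planning. \emph{International Transactions in Operational Research}, doi:10.1111/itor.12929. arXiv:1911.12041.

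Burrage, K., Butcher, J.C., 1979. Stability criteria for implicit Runge--Kutta methods. \emph{SIAM Journal on Numerical Analysis} 16, 46--57.

Byrne, C., 2002. Iterative oblique projection onto convex sets and the split feasibility problem. \emph{Inverse Problems} 18, 441--453.

Censor, Y., Eggermont, P.P.B., Gordon, D., 1983. Strong underrelaxation in Kaczmarz's method for inconsistent systems. \emph{Numerische Mathematik} 41, 83--92.

Censor, Y., Elfving, T., Herman, G.T., 2001. Averaging strings of sequential iterations for convex feasibility problems. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, pp.\ 101--113.

Cominetti, R., Roshchina, V., Williamson, A., 2019. A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. \emph{Optimization} 68, 3--12.

Dao, M.N., Tam, M.K., 2019. Union averaged operators with applications to proximal algorithms for min-convex functions. \emph{Journal of Optimization Theory and Applications} 181, 61--94.

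Gubin, L.G., Polyak, B.T., Raik, E.V., 1967. The method of projections for finding the common point of convex sets. \emph{USSR Computational Mathematics and Mathematical Physics} 7, 1--24.

Hesse, R., Luke, D.R., Neumann, P., 2014. Alternating projections and Douglas--Rachford for sparse affine feasibility. \emph{IEEE Transactions on Signal Processing} 62, 4868--4881.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

Josz, C., Lai, L., 2024. Global stability of first-order methods for coercive tame functions. \emph{Mathematical Programming}. arXiv:2308.00899.

Li, X., Milzarek, A., Qiu, J., 2023. Convergence of random reshuffling under the Kurdyka--\L ojasiewicz inequality. \emph{SIAM Journal on Optimization} 33, 1092--1120.

Luke, D.R., Thao, N.H., Tam, M.K., 2018. Quantitative convergence analysis of iterated expansive, set-valued mappings. \emph{Mathematics of Operations Research} 43, 1143--1176.

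Luo, Z.-Q., Tseng, P., 1993. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Annals of Operations Research} 46, 157--178.

Maass, K., Kim, M., Aravkin, A., 2022. A nonconvex optimization approach to IMRT planning with dose-volume constraints. \emph{INFORMS Journal on Computing}. arXiv:1907.10712.

Penfold, S., Zalas, R., Casiraghi, M., Brooke, M., Censor, Y., Schulte, R., 2017. Sparsity constrained split feasibility for dose-volume constraints in inverse planning of intensity-modulated photon or proton therapy. \emph{Physics in Medicine and Biology} 62, 3599--3618.

Reem, D., Censor, Y., 2026. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797.

Tam, M.K., 2018. Algorithms based on unions of nonexpansive maps. \emph{Optimization Letters} 12, 1019--1027.

\end{document}
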